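\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\title{Minimax estimation of functionals of solutions to boundary value
problems for nonlinear ordinary differential equations with uncertain data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We estimate a linear functional of a solution to a nonlinear two-point
boundary value problem (BVP) from noisy linear observations. The right-hand
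side and the boundary data are unknown and obey a quadratic restriction. The
noise has zero mean, bounded mean energy, and an otherwise unknown law. The
nonlinearities are twice continuously differentiable, and the set of
admissible solutions is assumed to be bounded.

We prove that an affine estimate is exactly minimax among all measurable
estimates in two situations. In the first, the set of solutions is connected
and satisfies a curvature condition; this covers linear equations whose
coefficients are unknown within an explicit bound. In the second, the
nonlinearity and the uncertainty may have any size and the set of solutions
may be nonconvex, but the noise is below a positive threshold. Here we assume
that the restriction does not depend on the state, that the nominal solution
is unique and nondegenerate, and that noise-free observations determine the
functional but not continuously. The estimate and its error are expressed
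through a system of direct and adjoint BVPs.

For observed point values and small noise, we also obtain an exact minimax
estimate when there are several nondegenerate nominal solutions with distinct
outputs. Finally, in infinite dimension we characterize the problems for which
affine estimates are minimax under all observations.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

The minimax approach to estimating the state of an uncertain system goes back
to Krasovskii \cite{Kra} and Kurzhanskii \cite{Kur}. For BVPs it takes the
following form. The state solves
$$
\vp'(t)+A(t)\vp(t)=f(t),\qquad B_0\vp(0)=f_0,\quad B_1\vp(T)=f_1,
$$
where the data $(f,f_0,f_1)$ lie in an ellipsoid. One observes
$y(t)=H(t)\vp(t)+\xi(t)$, where the noise $\xi$ has zero mean and bounded mean
energy, and seeks the estimate of $(a,\vp(s))$ with the least maximal mean
square error.

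Nakonechnyi, Podlipenko, and Shestopalov \cite[Theorem 3.1]{NPS} solved this
problem in the class of affine estimates. They expressed the optimal weight
through a function $p$ that solves a coupled system of direct and adjoint BVPs,
and showed that the error is $(a,p(s))^{1/2}$. There are theorems of the same
kind for linear equations in Hilbert spaces \cite{Zh}, abstract Neumann
problems \cite{NZ}, and periodic systems \cite{NP}. All of them concern linear
equations with known coefficients.

Optimality among all estimates, for noise restricted only by its mean and
variance, was established by Krivosheev \cite{Kri}, Osipenko \cite{Os}, and
Maksimova and Osipenko \cite{MO} in several linear recovery problems. For
Gaussian noise and convex sets, Donoho \cite{Do} showed that affine estimates
of a linear functional are minimax up to a small constant factor. On nonconvex
sets they can be far from minimax (Cai and Low \cite{CL}); nearly optimal
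nonlinear estimates for unions of convex sets are given in \cite{CL,JN}.

Here we extend Theorem 3.1 of \cite{NPS} to nonlinear equations and nonlinear
boundary conditions with a bounded set of admissible solutions, and we admit
all measurable estimates. No linearization is made, and the formulas for the
minimax error are equalities. We know of no earlier result of this kind for
nonlinear BVPs.

Sections 1 and 2 state the problem and reduce it to finding a pair of extremal
solutions. Section 3 gives the minimax estimate at every noise level when the
set of solutions is connected and satisfies a curvature condition. That section
combines Donoho's hardest-pair argument and a lower bound of the type used in
\cite{Kri,Os} with the convexity of nonlinear images of balls, due to Polyak
\cite{Po} and Rei\ss ig \cite{Re}.

Section 4 contains the main new argument. It removes the curvature condition
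when the noise is below a positive threshold, although the set of solutions may
then be nonconvex. It requires a restriction independent of the state,
nondegenerate nominal solutions, and a functional such as a point value of an
observed component. For one nominal solution the minimax estimate is affine.
For several nominal solutions with distinct outputs, and for observed point
values, it is glued from affine estimates. The threshold comes from a
compactness argument and is not explicit. Section 5 describes when affine
estimates fail.

Throughout, the functional is scalar and linear and the observations are
linear. We do not extend the results of \cite{NPS} on unbounded sets of
solutions, or on one estimate of the state that serves all functionals at once.

\section{Preliminaries and auxiliary results}

All spaces are real. We write $H^1=H^1(0,T)^n$, denote the uniform norm by
$\|\cdot\|_\infty$, and denote weak convergence by $\wto$. A weakly convergent
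sequence in $H^1$ converges uniformly.

Let $X$ be a closed subspace of $H^1$. It encodes the linear relations that are
known exactly, such as periodicity, or the relations $\vp_i'=\vp_{i+1}$ that
turn an equation of order $n$ into a system. Consider the BVP
\begin{equation}\label{bvp}
\vp'(t)+F(t,\vp(t))=f(t),\qquad B(\vp(0),\vp(T))=f_0,\qquad \vp\in X,
\end{equation}
whose unknown data $f\in L^2(0,T)^n$ and $f_0\in\R^m$ satisfy
\begin{equation}\label{data}
\int_0^T\bigl|W(t,\vp(t))\bigl(f(t)-f^{(0)}(t)\bigr)\bigr|^2dt+|f_0|^2\le\rho^2 .
\end{equation}
Here $\rho>0$ and $f^{(0)}\in L^2(0,T)^n$ are given, and
$B\in C^2(\R^{2n},\R^m)$. The vector $F(t,x)$ and the invertible $n\times n$
matrix $W(t,x)$ are continuous together with their first and second derivatives
in $x$. A weight and a centre for $f_0$ can be absorbed in $B$. The dependence
of $W$ on $x$ will be used to treat unknown coefficients.

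Put $Z=L^2(0,T)^n\times\R^m$ and
$$
N(\vp)=\Bigl(W(\cdot,\vp)\bigl(\vp'+F(\cdot,\vp)-f^{(0)}\bigr),\;
B(\vp(0),\vp(T))\Bigr),\qquad J(\vp)=\|N(\vp)\|_Z^2 .
$$
The superposition operators defined by $F$ and $W$ are of class $C^2$ on
$C[0,T]^n$. Hence $N:X\to Z$ is of class $C^2$, and
\begin{equation}\label{der}
J'(\vp)=2N'(\vp)^*N(\vp),\qquad
\tfrac12J''(\vp)[h,h]=\|N'(\vp)h\|^2+\bigl(N(\vp),N''(\vp)[h,h]\bigr).
\end{equation}
Adjoints of operators defined on $X$ are taken with values in the dual space
$X'$.

The set of admissible solutions is
$$
\Phi=\{\vp\in X\cap\Omega:\ J(\vp)\le\rho^2\},
$$
where $\Omega$ is an open subset of $C[0,T]^n$ whose boundary contains no
$\vp\in X$ with $J(\vp)\le\rho^2$. If $\Omega$ is the whole space, then $\Phi$
consists of all solutions of \eqref{bvp}, \eqref{data}. Other choices of
$\Omega$ select an isolated branch of solutions.

\medskip\noindent
{\bf Standing assumption.} {\it The set $\Phi$ is bounded in $H^1$ and contains
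a point at which $J<\rho^2$.}
\medskip

For instance, let $W=W(t)$, let $B$ be affine, and let $F(t,x)-A(t)x$ be
bounded, where the linear BVP with the continuous matrix $A$ is uniquely
solvable for all data. Then $\Phi$ is bounded for every $\rho$.

If $\vp_k\wto\vp$, then uniform convergence gives $N(\vp_k)\wto N(\vp)$. Thus
$J$ is sequentially weakly lower semicontinuous. By the condition on
$\partial\Omega$, the set $\Phi$ is therefore weakly compact. Its points with
$J<\rho^2$ are interior points.

We shall use the $C^2$ case of a theorem of Rei\ss ig.

\begin{lemma}[{\cite[Theorem 3.1]{Re}}]\label{reissig}
Let $U$ be an open subset of a Banach space and let $G\in C^2(U,\R)$ satisfy
$G'\ne0$ on $\{G=0\}$. Suppose that $\{x\in U:G(x)\le0\}$ is closed and
connected. This set is convex if and only if $G''(x)[h,h]\ge0$ whenever
$G(x)=0$ and $G'(x)h=0$.
\end{lemma}

\section{Statement of the estimation problem and its reduction to a pair of
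extremal solutions}

Let $Y$ be a separable Hilbert space, $C:X\to Y$ a bounded linear operator, and
$l\in X'$, $l\ne0$. We estimate $l(\vp)$ from the observation
\begin{equation}\label{obs}
y=C\vp+\xi,\qquad \M\xi=0,\quad \M\|\xi\|^2\le\ve^2 ,
\end{equation}
where $\M$ denotes expectation and $\ve>0$ is known. Let $V_\ve$ be the class of
all random elements $\xi$ as in \eqref{obs}.

By the {\it model case} we mean
\begin{equation}\label{model}
X=H^1,\quad Y=L^2(t_1,t_2)^{n_1},\quad (C\vp)(t)=H(t)\vp(t),\quad
l(\vp)=(a,\vp(s)),
\end{equation}
where $0\le t_1<s<t_2\le T$ and $H$ is a continuous $n_1\times n$ matrix. This
is the observation scheme of \cite[Section 2]{NPS}. The weight $Q(t)$ used there
is removed by multiplying $y$ by $Q^{1/2}$.

\begin{definition}
An estimate is any Borel function $g:Y\to\R$. For a nonempty bounded set
$K\subset X$ put
$$
\sigma(g;K)^2=\sup_{\vp\in K,\ \xi\in V_\ve}\M\bigl(g(C\vp+\xi)-l(\vp)\bigr)^2,
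\qquad \sigma(K)=\inf_g\sigma(g;K).
$$
An estimate attaining the infimum is called minimax on $K$. When no set is
mentioned, $K=\Phi$. The number $\sigma=\sigma(\Phi)$ is the minimax error.
\end{definition}

Let $\omega(v)=(1+\|v\|^2/\ve^2)^{1/2}$ for $v\in Y$, and set
\begin{equation}\label{s0}
\sigma_0(K)=\sup_{d\in(K-K)/2}\frac{l(d)}{\omega(Cd)},\qquad
\sigma_0=\sigma_0(\Phi).
\end{equation}
The two lemmas of this section rest on known ideas. The lower bound uses the
extremal law of Cantelli's inequality, as in \cite{Os}, and the upper bound uses
McShane's extension formula \cite{Mc}. Lemma \ref{pair} follows the
hardest-pair argument of \cite{Do}.

\begin{lemma}\label{two}
$\sigma_0(K)\le\sigma(K)\le\sqrt2\,\sigma_0(K)$.
\end{lemma}

\begin{proof}
Take $\vp_\pm\in K$ and put $d=(\vp_+-\vp_-)/2$, $\tau=\|Cd\|$, and
$y_0=C(\vp_++\vp_-)/2$. For the state $\vp_\pm$ choose the noise
$$
\xi_\pm=\mp Cd\ \text{ with probability }\frac{\ve^2}{\ve^2+\tau^2},\qquad
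\xi_\pm=\pm\frac{\ve^2}{\tau^2}\,Cd\ \text{ otherwise};
$$
if $\tau=0$, take $\xi_\pm=0$. Then $\xi_\pm\in V_\ve$, and for both states
$y=y_0$ with probability $\omega(Cd)^{-2}$. One of the two numbers
$|g(y_0)-l(\vp_\pm)|$ is at least $|l(d)|$. This proves the lower bound.

The function $\omega$ is convex and even. Hence, for $\vp,\psi\in K$ and
$y\in Y$,
$$
|l(\vp)-l(\psi)|\le2\sigma_0(K)\,\omega\Bigl(\frac{C\vp-C\psi}2\Bigr)
\le\sigma_0(K)\bigl[\omega(y-C\vp)+\omega(y-C\psi)\bigr].
$$
Therefore the Lipschitz function
$g(y)=\inf_{\psi\in K}\{l(\psi)+\sigma_0(K)\omega(y-C\psi)\}$ satisfies
$|g(C\vp+\xi)-l(\vp)|\le\sigma_0(K)\omega(\xi)$. Since $\M\omega(\xi)^2\le2$,
the upper bound follows.
\end{proof}

For $u\in Y$ write $l_u=l-C^*u$. The error of the affine estimate
$g(y)=(u,y)+c$ is $l(\vp)-g(y)=l_u(\vp)-c-(u,\xi)$. Consequently,
\begin{equation}\label{aff}
\sigma(g;K)^2=\sup_{\vp\in K}\bigl(l_u(\vp)-c\bigr)^2+\ve^2\|u\|^2 .
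\end{equation}
To a pair $\vp_\pm\in X$ we assign
\begin{equation}\label{dp}
d=\frac{\vp_+-\vp_-}2,\qquad
\alpha=\frac{l(d)}{1+\|Cd\|^2/\ve^2},\qquad p=\alpha d,
\end{equation}
and the affine estimate
\begin{equation}\label{est}
g(y)=(u,y)+c,\qquad u=\ve^{-2}Cp,\qquad
c=l_u\Bigl(\frac{\vp_++\vp_-}2\Bigr).
\end{equation}
We call a pair $\vp_\pm\in K$ {\it extremal for $K$} if the functional $l_u$
assigned to it attains its maximum over $K$ at $\vp_+$ and its minimum at
$\vp_-$.

\begin{lemma}\label{pair}
Let $K\subset X$ be weakly compact with nonempty interior.

{\rm(a)} For an extremal pair we have $\alpha>0$ and $|l_u(\vp)-c|\le\alpha$ on
$K$, with equality at $\vp_\pm$. The estimate \eqref{est} is minimax on $K$, no
other affine estimate is minimax on $K$, and
\begin{equation}\label{err}
\sigma(K)^2=\sigma_0(K)^2=\alpha^2+\ve^2\|u\|^2
=\frac{l(d)^2}{\omega(Cd)^2}=l(p).
\end{equation}

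{\rm(b)} If $K-K$ is convex, then an extremal pair exists.
\end{lemma}

\begin{proof}
(a) We have $l_u(d)=l(d)-\alpha\|Cd\|^2/\ve^2=\alpha$, so
$l_u(\vp_\pm)-c=\pm\alpha$. By extremality, $\alpha\ge0$ and
$|l_u-c|\le\alpha$ on $K$. If $\alpha=0$, then $u=0$ and $l$ is constant on
$K$, which is impossible. By \eqref{aff} and Lemma \ref{two},
$$
\sigma(g;K)^2=\alpha^2+\ve^2\|u\|^2=\alpha^2\omega(Cd)^2=l(p)
=\frac{l(d)^2}{\omega(Cd)^2}\le\sigma_0(K)^2\le\sigma(K)^2 .
$$
Thus equality holds throughout. In \eqref{aff}, the first term is convex in
$(u,c)$ and the second is strictly convex in $u$, so the optimal $u$ is unique.
The optimal $c$ is then the mean of the maximum and the minimum of $l_u$.

(b) The set $D=(K-K)/2$ is weakly compact, $\omega(C\,\cdot)$ is weakly lower
semicontinuous, and $\sigma_0(K)>0$. Hence the supremum \eqref{s0} is attained
at some $d=(\vp_+-\vp_-)/2$ with $\vp_\pm\in K$. For $d'\in D$, differentiate
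the ratio in \eqref{s0} along the segment from $d$ to $d'$. This gives
$$
0\ge l(d'-d)-\frac{l(d)}{\ve^2\omega(Cd)^2}\bigl(Cd,C(d'-d)\bigr)=l_u(d'-d).
$$
So $d$ maximizes $l_u$ on $D$, which means that the pair is extremal.
\end{proof}

\section{Representations for minimax estimates and estimation errors under a
curvature condition}

We seek $\vp_\pm\in X$ and $z_\pm\in Z\setminus\{0\}$ such that
\begin{equation}\label{sys}
N'(\vp_\pm)^*z_\pm=l-\ve^{-2}C^*Cp,\qquad
N(\vp_\pm)=\pm\rho\,\frac{z_\pm}{\|z_\pm\|},
\end{equation}
where $p$ is defined by \eqref{dp}.

Let us write this system out in the model case with $W=W(t)$. Put
$Q_2=W^\top W$ and $z_\pm=((W^\top)^{-1}\zeta_\pm,\nu_\pm)$. Let $B_0^\pm$ and
$B_1^\pm$ be the derivatives of $B$ in its two arguments at
$(\vp_\pm(0),\vp_\pm(T))$, and extend $H$ by zero outside $(t_1,t_2)$.
Integration by parts turns \eqref{sys} into
\begin{gather*}
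-\zeta_\pm'+F_x(t,\vp_\pm)^\top\zeta_\pm=-\ve^{-2}H^\top Hp\quad(t\ne s),\qquad
\zeta_\pm(s+0)=\zeta_\pm(s-0)-a,\\
\zeta_\pm(0)=(B_0^\pm)^\top\nu_\pm,\qquad
\zeta_\pm(T)=-(B_1^\pm)^\top\nu_\pm,\\
\vp_\pm'+F(t,\vp_\pm)=f^{(0)}\pm\frac{\rho\,Q_2^{-1}\zeta_\pm}{\|z_\pm\|},\qquad
B(\vp_\pm(0),\vp_\pm(T))=\pm\frac{\rho\,\nu_\pm}{\|z_\pm\|}.
\end{gather*}

\begin{theorem}\label{curv}
Let $\Phi$ be connected. Suppose that at every $\vp\in\Phi$ with
$J(\vp)=\rho^2$ we have $J'(\vp)\ne0$ and
\begin{equation}\label{K}
\|N'(\vp)h\|^2+\bigl(N(\vp),N''(\vp)[h,h]\bigr)\ge0
\quad\text{whenever } J'(\vp)h=0 .
\end{equation}
Then, for all $C$, $l\ne0$, and $\ve>0$, system \eqref{sys} has a solution with
$\vp_\pm\in\Phi$. For every such solution, the affine estimate \eqref{est} is
minimax among all estimates, and
$$
\sigma=\sigma_0=l(p)^{1/2}.
$$
If \eqref{K} is strict for $h\ne0$, then this solution is unique.
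\end{theorem}

\begin{proof}
By Lemma \ref{reissig} with $U=X\cap\Omega$ and $G=J-\rho^2$, the set $\Phi$ is
convex. Lemma \ref{pair} provides an extremal pair. Since $l_u(d)=\alpha>0$, the
functional $l_u$ is nonzero. Hence $\vp_\pm$ are not interior points, and
$J(\vp_\pm)=\rho^2$. The Lagrange multiplier rule gives
$l_u=\pm\lambda_\pm J'(\vp_\pm)$ with $\lambda_\pm>0$. By \eqref{der}, system
\eqref{sys} holds with $z_\pm=\pm2\lambda_\pm N(\vp_\pm)$.

Conversely, a solution of \eqref{sys} with $\vp_\pm\in\Phi$ satisfies
$J(\vp_\pm)=\rho^2$ and
\begin{equation}\label{normal}
l_u=\pm\frac{\|z_\pm\|}{2\rho}\,J'(\vp_\pm).
\end{equation}
For $\vp\in\Phi$, the segment from $\vp_\pm$ to $\vp$ lies in $\Phi$, so
$J'(\vp_\pm)(\vp-\vp_\pm)\le0$. Thus the pair is extremal, and Lemma
\ref{pair}(a) applies.

By the same lemma, all solutions give the same $u$. If $l_u$ had two maximum
points, or two minimum points, then $J$ would equal $\rho^2$ on the segment
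joining them. This contradicts the strict form of \eqref{K}. So $\vp_\pm$ are
unique, and \eqref{normal} and \eqref{sys} determine $z_\pm$.
\end{proof}

Condition \eqref{K} holds in particular if
\begin{equation}\label{kappa}
\|N''(\vp)[h,h]\|\le\kappa\|N'(\vp)h\|^2\quad(\vp\in\Phi,\ h\in X)
\qquad\text{and}\qquad\rho\kappa\le1 .
\end{equation}
Example \ref{ex1} will show that the constant $1$ cannot be increased.

For a uniquely solvable linear BVP with $W=W(t)$, we have
$N(\vp)=L(\vp-\vp^0)$ with an isomorphism $L$, so $\kappa=0$. Then $z_+=z_-=z$,
$Ld=\rho z/\|z\|$, and $\alpha=l_u(d)=\rho\|z\|$. System \eqref{sys} becomes
$$
L^*z=l-\ve^{-2}C^*Cp,\qquad Lp=\rho^2z .
$$
For $\rho=\ve=1$, this is the system of \cite[Theorem 3.1]{NPS}.

We now give three classes of problems in which the hypotheses can be checked
from the data. The first is a version of Polyak's small-ball condition
\cite{Po}.

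\begin{corollary}
Let $N(\vp^0)=0$, and let $L=N'(\vp^0):X\to Z$ be an isomorphism with
$\|h\|_\infty\le\gamma\|Lh\|$. Suppose that, for some $\Gamma>0$,
$$
\|N''(\vp)[h_1,h_2]\|\le\Gamma\|h_1\|_\infty\|h_2\|_\infty
\quad\text{when}\quad\|\vp-\vp^0\|_\infty\le R:=\frac1{2\gamma\Gamma}.
$$
If $3\gamma^2\Gamma\rho\le1$, then Theorem \ref{curv} applies with
$\Omega=\{\|\vp-\vp^0\|_\infty<R\}$.
\end{corollary}

\begin{proof}
Let $S=\{\vp\in X:\|\vp-\vp^0\|_\infty\le R\}$. For $\vp\in S$ put
$\theta=\gamma\Gamma\|\vp-\vp^0\|_\infty\le1/2$. Taylor's formula gives
\begin{equation}\label{tay}
\|(N'(\vp)-L)h\|\le\theta\|Lh\|,\qquad
\|N(\vp)-L(\vp-\vp^0)\|\le\tfrac12\Gamma\|\vp-\vp^0\|_\infty^2 .
\end{equation}
Note that $\gamma(\rho+\Gamma R^2/2)<R$. Hence, for $\|z\|\le\rho$, the map
$\vp\mapsto\vp-L^{-1}(N(\vp)-z)$ sends $S$ into itself and is a contraction with
constant $1/2$ in the norm $\|L\cdot\|$. Its fixed point is a Lipschitz function
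of $z$. Thus $S\cap\{J\le\rho^2\}$ is bounded and connected.

On this set, \eqref{tay} gives $\theta\le1/3+\theta^2/2$, that is,
$(1-\theta)^2\ge1/3$. So $\theta<1/2$, and the set does not meet
$\partial\Omega$. The operator $N'(\vp)$ is an isomorphism, so $J'(\vp)\ne0$
when $N(\vp)\ne0$. Finally,
$$
\|N'(\vp)h\|^2\ge\frac{\|Lh\|^2}3\ge\frac{\|h\|_\infty^2}{3\gamma^2}
\ge\rho\|N''(\vp)[h,h]\| ,
$$
which implies \eqref{K}.
\end{proof}

Next, consider a linear equation with an unknown perturbation $\Delta$ of its
continuous matrix $A$:
\begin{equation}\label{unk}
\begin{gathered}
\vp'+(A(t)+\Delta(t))\vp=f,\qquad B(\vp(0),\vp(T))=f_0,\\
\int_0^T\bigl(|f-f^{(0)}|^2+\eta^{-2}|\Delta|^2\bigr)dt+|f_0|^2\le\rho^2 .
\end{gathered}
\end{equation}
Here $B$ is linear, $\eta>0$, and $|\Delta|$ is the Frobenius norm.

\begin{corollary}
Let $Lh=(h'+Ah,B(h(0),h(T)))$ be an isomorphism of $H^1$ onto $Z$ with
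$\|h\|_\infty\le\gamma\|Lh\|$, and put $\vp^0=L^{-1}(f^{(0)},0)$. The set of
solutions of \eqref{unk} is the set $\Phi$ corresponding to $X=H^1$,
$\Omega=C[0,T]^n$, $F=Ax$, and $W=(1+\eta^2|x|^2)^{-1/2}I$. If
$$
3\gamma\eta\rho\,\bigl(1+\eta^2\|\vp^0\|_\infty^2\bigr)^{1/2}<1,
$$
then all conclusions of Theorem \ref{curv} hold, including uniqueness.
\end{corollary}

\begin{proof}
Put $r=\vp'+A\vp-f^{(0)}$ and $w=(1+\eta^2|\vp|^2)^{-1}$. The equation reads
$r=f-f^{(0)}-\Delta\vp$. By the Cauchy--Schwarz inequality, the integrand in
\eqref{unk} is at least $w|r|^2$. Equality holds for $f-f^{(0)}=wr$ and
$\Delta=-\eta^2w\,r\vp^\top$. This proves the first assertion.

Let $\theta=\gamma\eta\rho<1/3$. Since $\|\Delta h\|_{L^2}\le\theta\|Lh\|$, the
solution exists, is unique, and is a bounded continuous function of the
admissible triple $(\Delta,f,f_0)$. Hence $\Phi$ is bounded and connected.

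Let $J(\vp)=\rho^2$. Put $\mu=(1+\eta^2\|\vp\|_\infty^2)^{1/2}$, and let $\mu_0$
be the same quantity for $\vp^0$. From $\|L(\vp-\vp^0)\|\le\mu\rho$ we obtain
$\eta\|\vp-\vp^0\|_\infty\le\theta\mu$. Thus $\mu\le\mu_0+\theta\mu$, and
$$
\theta\mu\le\frac{\theta\mu_0}{1-\theta}<\frac12 .
$$
The derivative of $w$ in the direction $h$ is $wm_h$, where
$m_h=-2\eta^2w\,(\vp,h)$ and $|m_h|\le\eta|h|$. Therefore
$$
J'(\vp)(\vp-\vp^0)\ge\bigl(2-\eta\|\vp-\vp^0\|_\infty\bigr)\rho^2>0 .
$$
Half of the second derivative of $w$ is $wm_h^2-\eta^2w^2|h|^2$, so
$$
\tfrac12J''(\vp)[h,h]=\int_0^Tw|h'+Ah+m_hr|^2dt+|B(h(0),h(T))|^2
-\eta^2\int_0^Tw^2|r|^2|h|^2dt .
$$
We have $\mu^{-2}\le w\le1$ and $\int_0^T w|r|^2dt\le\rho^2$. By the triangle
inequality, the right-hand side is at least
$[(\mu^{-1}-\theta)^2-\theta^2]\|Lh\|^2$. This is positive for $h\ne0$.
\end{proof}

In the third class, $\rho$ may be arbitrarily large.

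\begin{corollary}
Let $X=\{\vp\in H^1:\vp(0)=\vp(T)\}$, $\Omega=C[0,T]^n$, $B=0$, $W=I$,
$f^{(0)}=0$, and $F=\nabla P(x)$ with $P\in C^3(\R^n)$. Suppose that
$|\nabla P|^2$ is convex, has a zero, and tends to infinity as $|x|\to\infty$.
Then Theorem \ref{curv} applies for every $\rho>0$. In particular, it applies to
the periodic problem for $\vp'+\vp^3=f$.
\end{corollary}

\begin{proof}
By periodicity, $\int_0^T(\vp',\nabla P(\vp))\,dt=0$. Hence
$J(\vp)=\int_0^T(|\vp'|^2+|\nabla P(\vp)|^2)\,dt$ is convex with minimum zero.
This gives connectedness, \eqref{K}, and $J'\ne0$ on $\{J=\rho^2\}$. For
$\vp\in\Phi$ we have $\|\vp'\|_{L^2}\le\rho$, and
$|\nabla P(\vp(t))|^2\le\rho^2/T$ for some $t$. So $\Phi$ is bounded.
\end{proof}

\section{Minimax estimates for small noise without restrictions on curvature}

An element of $\Phi$ with $N(\vp)=0$ will be called a {\it nominal solution}. It
is {\it nondegenerate} if the linearized homogeneous BVP $N'(\vp)h=0$, $h\in X$,
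has no nonzero solution. In this section we assume the following.
\begin{itemize}
\item[(A)] The matrix $W=W(t)$ does not depend on $x$, a nominal solution
exists, and all nominal solutions are nondegenerate.
\item[(B)] The functional $l$ vanishes on $\ker C$, but $l\notin C^*Y$.
\end{itemize}
Condition (B) says that $l(\vp)$ is determined by $C\vp$ but does not depend on
it continuously. It holds in the model case whenever
\begin{equation}\label{seen}
a=H(s)^\top a_1\ne0\quad\text{for some }a_1\in\R^{n_1}.
\end{equation}
Indeed, $l(\vp)=(a_1,H(s)\vp(s))$ then vanishes on $\ker C$. Moreover, the
functions $h_\tau(t)=\sqrt\tau\,(1-|t-s|/\tau)_+\,a$ satisfy, as $\tau\to0$,
\begin{equation}\label{hat}
\|h_\tau\|_{H^1}=O(1),\qquad l(h_\tau)=|a|^2\sqrt\tau,\qquad
\|Ch_\tau\|=O(\tau),
\end{equation}
so $l\notin C^*Y$.

We first show that $\Phi$ is convex near each nominal solution, where nearness
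is measured in the uniform norm. Such a neighbourhood contains solutions with
$J=\rho^2$ however large $\rho$ is. We then show that, for small noise, the
worst solutions lie in these neighbourhoods.

\subsection{Auxiliary results}

\begin{lemma}\label{local}
Under {\rm(A)} there are finitely many nominal solutions $\vp^1,\dots,\vp^q$.
Put $L_j=N'(\vp^j)$.

{\rm(a)} The norm $\|L_j\cdot\|$ is equivalent to the norm of $X$.

{\rm(b)} If $\psi_k\wto\psi$ in $X$, then
$J(\psi_k)=J(\psi)+\|L_j(\psi_k-\psi)\|^2+o(1)$.

{\rm(c)} There is $\delta>0$ such that each set
$$
K_j=\{\vp\in X:\ \|\vp-\vp^j\|_\infty\le\delta,\ J(\vp)\le\rho^2\}
$$
is a closed convex subset of $\Phi$ on which $J$ is strictly convex.
\end{lemma}

\begin{proof}
Write $N(\vp)=(W\vp',0)+N_0(\vp)$, where $N_0$ is a $C^2$ map from $C[0,T]^n$ to
$Z$. Let $\vp^j$ be any nominal solution.

(a) Suppose that $\|h_k\|_{H^1}=1$ and $L_jh_k\to0$. By nondegeneracy, every
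weak limit point of $(h_k)$ is zero, so $h_k\to0$ uniformly. Then $Wh_k'\to0$ in
$L^2$, and so $h_k\to0$ in $H^1$. This is a contradiction.

(b) Since $\psi_k\to\psi$ uniformly, we have
$N(\psi_k)=N(\psi)+L_j(\psi_k-\psi)+o(1)$ in the norm of $Z$. The middle term
tends weakly to zero, and (b) follows by squaring.

(c) Let $R$ bound the $H^1$ norm on $\Phi$. We claim that, for small $\delta$,
$J''(\vp)[h,h]\ge\|L_jh\|^2$ for all $h\in X$ and all $\vp$ in the convex set
$$
U_j=\{\vp\in X:\ \|\vp\|_{H^1}\le R,\ \|\vp-\vp^j\|_\infty\le\delta\}.
$$
Otherwise there are $\psi_k\wto\vp^j$ and $h_k$ with $\|L_jh_k\|=1$ and
$J''(\psi_k)[h_k,h_k]<1$. By (a), we may assume that $h_k\to h$ uniformly. Then
$$
\|N'(\psi_k)h_k\|\to1,\qquad N(\psi_k)\wto0,\qquad
N''(\psi_k)[h_k,h_k]\to N_0''(\vp^j)[h,h]\ \text{ in norm}.
$$
By \eqref{der}, $J''(\psi_k)[h_k,h_k]\to2$. This contradiction proves the claim.

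Decrease $\delta$ so that the closed uniform $\delta$-ball about $\vp^j$ lies in
$\Omega$. Then $K_j\subset\Phi$, and so $K_j=U_j\cap\{J\le\rho^2\}$ is convex.
By strict convexity, $\vp^j$ is the only nominal solution in $K_j$. The set of
nominal solutions is thus discrete and compact in the uniform norm. Hence it is
finite, and one $\delta$ serves for all $j$.
\end{proof}

Each $K_j$ contains a neighbourhood of $\vp^j$ in $X$, so Lemma \ref{pair}
applies to it. Let $\vp_\pm^j$ be an extremal pair for $K_j$. Denote the objects
\eqref{dp}, \eqref{est} assigned to it by $\alpha_j,p_j,u_j,c_j,g_j$, and put
$$
b_j(\vp)=l_{u_j}(\vp)-c_j,\qquad
\sigma_j^2=\sigma_0(K_j)^2=\alpha_j^2+\ve^2\|u_j\|^2=l(p_j).
$$
All these objects depend on $\ve$. The next lemma controls the bias $b_j$ on the
whole of $\Phi$.

\begin{lemma}\label{key}
Assume {\rm(A)} and {\rm(B)}. Let $\ve=\ve_k\to0$, $\psi_k\in\Phi$, and
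$\psi_k\wto\psi$. Then, for each $j$,
\begin{equation}\label{keyineq}
\limsup_{k\to\infty}\frac{b_j(\psi_k)^2}{\alpha_j^2}\le1-\frac{J(\psi)}{\rho^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, and give $X$ the inner product $\langle h,v\rangle=(L_jh,L_jv)$ with
norm $|\cdot|$. In this proof, $\vp_{\pm,k}$, $d_k$, and $\alpha_k$ refer to the
extremal pair for $K_j$ at the level $\ve_k$. Write its functional $l_u$ as
$\lambda_k\langle e_k,\cdot\rangle$ with $\lambda_k>0$ and $|e_k|=1$. Then
\begin{equation}\label{width}
\frac{\alpha_k}{\lambda_k}=\langle e_k,d_k\rangle
=\max_{v\in(K_j-K_j)/2}\langle e_k,v\rangle .
\end{equation}
Pass to a subsequence that realizes the upper limit in \eqref{keyineq} and along
which $e_k$ and $\vp_{\pm,k}$ converge weakly. Let $e_k\wto e$ and $d_k\wto d$,
and put $\mu=\lim|e_k-e|=(1-|e|^2)^{1/2}$.

{\it Step 1: $\langle e,d\rangle=0$.} For all sufficiently small $h\in X$ we
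have $\vp^j\pm h\in K_j$. By \eqref{err},
$$
\frac{l(d_k)^2}{\ve_k^2+\|Cd_k\|^2}\ge\frac{l(h)^2}{\ve_k^2+\|Ch\|^2}.
$$
By (B) and the Riesz theorem, the ratio $|l(h)|/\|Ch\|$ is unbounded on
$\{Ch\ne0\}$. So the left-hand side tends to infinity. Since $l(d_k)$ is
bounded, $Cd_k\to0$, and hence $Cd=0$. By (B), each $e_k$ is orthogonal to
$\ker C$. Therefore $\langle e,d\rangle=0$.

{\it Step 2: an upper bound.} Let $v_k\in\Phi$ and $v_k\wto v$. We have
$$
\langle e_k,v_k-\vp^j\rangle=\langle e_k,v-\vp^j\rangle
+\langle e,v_k-v\rangle+\langle e_k-e,v_k-v\rangle .
$$
Lemma \ref{local}(b) gives $\limsup|v_k-v|^2\le\rho^2-J(v)$. Hence
\begin{equation}\label{up}
\limsup\bigl|\langle e_k,v_k-\vp^j\rangle-\langle e,v-\vp^j\rangle\bigr|
\le\mu\sqrt{\rho^2-J(v)} .
\end{equation}
Apply this to $v_k=\vp_{\pm,k}$ and use Step 1. We obtain
\begin{equation}\label{up2}
\limsup\alpha_k/\lambda_k\le\mu\rho .
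\end{equation}

{\it Step 3: $e=0$.} Since $J(\vp^j+h)=|h|^2+o(|h|^2)$ as $h\to0$, all small
$\tau\ge0$ satisfy $J(\vp^j\pm\tau e)\le2\tau^2<\rho^2$ and
$\|\tau e\|_\infty<\delta$. Take $\theta\ge0$ with
$2\tau^2+\theta^2\mu^2<\rho^2$, and consider the functions
\begin{equation}\label{test}
\vp^j\pm\bigl(\tau e+\theta(e_k-e)\bigr).
\end{equation}
They converge weakly, and hence uniformly, to $\vp^j\pm\tau e$. By Lemma
\ref{local}(b), they belong to $K_j$ for large $k$. So \eqref{width} gives
$\liminf\alpha_k/\lambda_k\ge\tau|e|^2+\theta\mu^2$. Take the supremum over
$\theta$ and compare with \eqref{up2}:
$$
\tau|e|^2\le\mu\bigl(\rho-\sqrt{\rho^2-2\tau^2}\bigr)=O(\tau^2).
$$
Dividing by $\tau$ and letting $\tau\to0$, we get $e=0$ and $\mu=1$.

{\it Step 4.} Use \eqref{test} with $\tau=0$ and any $\theta<\rho$. Since the
pair $\vp_{\pm,k}$ is extremal,
$\liminf\bigl(\pm\langle e_k,\vp_{\pm,k}-\vp^j\rangle\bigr)\ge\rho$. Together
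with \eqref{up}, this gives $\langle e_k,\vp_{\pm,k}-\vp^j\rangle\to\pm\rho$.
Consequently,
$$
\frac{\alpha_k}{\lambda_k}\to\rho,\qquad
\frac{b_j(\psi_k)}{\lambda_k}
=\Bigl\langle e_k,\psi_k-\frac{\vp_{+,k}+\vp_{-,k}}2\Bigr\rangle
=\langle e_k,\psi_k-\vp^j\rangle+o(1).
$$
Now \eqref{up} with $v_k=\psi_k$ proves \eqref{keyineq}.
\end{proof}

\begin{lemma}\label{cons}
Assume {\rm(A)} and {\rm(B)}, and let $0<\delta'\le\delta$. There is $\eta>0$
such that the following statements hold for all $j$ and all sufficiently small
$\ve$.

{\rm(a)} If $\vp\in\Phi$ and $\min_i\|\vp-\vp^i\|_\infty\ge\delta'$, then
$b_j(\vp)^2\le(1-\eta)\alpha_j^2$.

{\rm(b)} System \eqref{sys} has exactly one solution with
$\|\vp_\pm-\vp^j\|_\infty<\delta$, and in this solution $\vp_\pm=\vp_\pm^j$.
\end{lemma}

\begin{proof}
(a) The set of these $\vp$ is weakly compact, and $J$ is positive on it. By
lower semicontinuity, $J\ge2\eta\rho^2$ on it for some $\eta>0$. A sequence of
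violations with $\ve_k\to0$ would have a weakly convergent subsequence, and this
would contradict \eqref{keyineq}.

(b) We have $|b_j(\vp_\pm^j)|=\alpha_j$. By \eqref{keyineq}, every weak limit
point of $\vp_\pm^j$ as $\ve\to0$ is a nominal solution in $K_j$, and so equals
$\vp^j$. Thus $\|\vp_\pm^j-\vp^j\|_\infty<\delta$ for small $\ve$, and near
$\vp_\pm^j$ the set $K_j$ coincides with $\{J\le\rho^2\}$. If $\vp\in K_j$ and
$J(\vp)=\rho^2$, then $J'(\vp)(\vp-\vp^j)\ge\rho^2$ by convexity, so
$J'(\vp)\ne0$. The multiplier rule now yields \eqref{sys}, as in the proof of
Theorem \ref{curv}.

Conversely, a solution with $\|\vp_\pm-\vp^j\|_\infty<\delta$ has
$\vp_\pm\in K_j$. By \eqref{normal} and convexity, it is an extremal pair for
$K_j$. Lemma \ref{pair}(a) gives $u=u_j$. Since $J$ is strictly convex on $K_j$,
we have $J'(\vp_\pm)(\vp-\vp_\pm)<0$ for $\vp\in K_j\setminus\{\vp_\pm\}$. So
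$\vp_+$ and $\vp_-$ are the only maximum and minimum points of $l_{u_j}$ on
$K_j$, and $\vp_\pm=\vp_\pm^j$. Finally, \eqref{normal} and \eqref{sys}
determine $z_\pm$.
\end{proof}

\subsection{Representations for minimax estimates and estimation errors}

\begin{theorem}\label{small}
Assume {\rm(A)} and {\rm(B)}, and suppose that $\vp^1$ is the only nominal
solution. There are $\delta>0$ and $\ve_0>0$ with the following property. For
every $\ve\in(0,\ve_0)$, system \eqref{sys} has exactly one solution with
$\|\vp_\pm-\vp^1\|_\infty<\delta$. The corresponding affine estimate \eqref{est}
is minimax on the whole set $\Phi$ among all estimates, and
$$
\sigma=\sigma_0=l(p)^{1/2}.
$$
\end{theorem}

\begin{proof}
Apply Lemma \ref{cons} with $\delta'=\delta$. Part (b) gives the assertion about
\eqref{sys}. The inequality $|b_1|\le\alpha_1$ holds on $K_1$ by Lemma
\ref{pair}, and on $\Phi\setminus K_1$ by part (a). By \eqref{aff} and Lemma
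\ref{two},
$$
\sigma\le\sigma(g_1;\Phi)=\sigma_1=\sigma_0(K_1)\le\sigma_0\le\sigma .
$$
Since $\sigma_1^2=l(p_1)$, the theorem follows.
\end{proof}

Now let $q\ge2$, and suppose that the outputs $C\vp^1,\dots,C\vp^q$ are
distinct. Put $r=\frac16\min_{i\ne j}\|C\vp^i-C\vp^j\|$ and
$$
\chi_j(y)=\min\bigl\{1,\,(3-\|y-C\vp^j\|/r)_+\bigr\}\quad(j\ge2),\qquad
\chi_1=1-\sum_{j\ge2}\chi_j .
$$
These functions are Lipschitz and nonnegative, their sum is one, and
$\chi_j(y)=1$ when $\|y-C\vp^j\|\le2r$. Let $\Lambda=\sup_\Phi|l|$, and let
$\Pi(x)$ be the point of $[-\Lambda,\Lambda]$ nearest to $x\in\R$.

\begin{theorem}\label{several}
Consider the model case with $H\in C^1[t_1,t_2]$ and \eqref{seen}. Assume
{\rm(A)}, and suppose that the nominal solutions $\vp^1,\dots,\vp^q$, $q\ge2$,
have distinct outputs $C\vp^j$. Then, for all sufficiently small $\ve$, the
estimate
$$
g(y)=\sum_{j=1}^q\chi_j(y)\,\Pi\bigl(g_j(y)\bigr)
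$$
is minimax among all estimates, and
$$
\sigma=\sigma_0=\max_{1\le j\le q}\,(a,p_j(s))^{1/2}.
$$
Here $g_j$ and $p_j$ are given by \eqref{dp}, \eqref{est} and the unique
solution of \eqref{sys} with $\|\vp_\pm-\vp^j\|_\infty<\delta$.
\end{theorem}

\begin{proof}
The last assertion is Lemma \ref{cons}(b). Since
$\max_j\sigma_j\le\sigma_0\le\sigma$, it remains to prove that
$\sigma(g;\Phi)\le\max_j\sigma_j$. Put $\beta_j=\|u_j\|$. Below,
$A_1,A_2,\dots$ are positive constants independent of $\ve$.

We first estimate $\alpha_j$ and $\beta_j$. For $d\in(\Phi-\Phi)/2$, the
function $v=(a_1,Hd)$ lies in a fixed bounded subset of $H^1(t_1,t_2)$. Hence
$$
l(d)^2=v(s)^2\le A_1\|v\|_{L^2}\|v\|_{H^1}\le A_2\|Cd\| .
$$
By \eqref{s0}, $\sigma_j^2\le A_2\ve/2$, and so
\begin{equation}\label{orders}
\alpha_j\le A_3\ve^{1/2},\qquad\beta_j\le A_3\ve^{-1/2}.
\end{equation}
By \eqref{hat}, there is a small $A_4$ such that $\vp^j\pm A_4h_\tau\in K_j$ for
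all small $\tau$. Therefore
$$
\alpha_j\ge A_4\,l_{u_j}(h_\tau)\ge
A_4\bigl(|a|^2\sqrt\tau-A_5\beta_j\tau\bigr).
$$
Take $\tau=\theta\ve$ with a small fixed $\theta$. By \eqref{orders}, we get
$\alpha_j\ge A_6\ve^{1/2}$. If instead $\tau$ is fixed and $\ve\to0$, we get
$\liminf\beta_j\ge|a|^2/(A_5\sqrt\tau)$. Since $\tau$ can be arbitrarily small,
$\beta_j\to\infty$.

Choose $\delta'\le\delta$ so that $\|h\|_\infty<\delta'$ implies $\|Ch\|\le r$.
Let $\vp\in\Phi$, $\xi\in V_\ve$, and $y=C\vp+\xi$.

{\it Case 1: $\|\vp-\vp^j\|_\infty<\delta'$ for some $j$.} Then $\vp\in K_j$ and
$|b_j(\vp)|\le\alpha_j$. Put
$$
\Theta=\Bigl\|\beta_j\xi-b_j(\vp)\frac{u_j}{\beta_j}\Bigr\| .
$$
If $\|\xi\|\le r$, then $g(y)=\Pi(g_j(y))$, and
$$
|g(y)-l(\vp)|\le|(u_j,\xi)-b_j(\vp)|\le\Theta .
$$
If $\|\xi\|>r$, then for small $\ve$
$$
|g(y)-l(\vp)|\le2\Lambda\le\beta_jr-\alpha_j\le\Theta .
$$
Since $\M\xi=0$, we conclude that
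$\M(g(y)-l(\vp))^2\le\M\Theta^2\le\beta_j^2\ve^2+\alpha_j^2=\sigma_j^2$.

{\it Case 2: $\min_j\|\vp-\vp^j\|_\infty\ge\delta'$.} Put
$E_j=(\Pi(g_j(y))-l(\vp))^2$. By Lemma \ref{cons}(a),
$$
\M E_j\le\sigma_j^2-\eta\alpha_j^2,\qquad
E_j\le2\Lambda(\alpha_j+\beta_j\|\xi\|).
$$
Convexity of the square and the Lipschitz property of $\chi_j$ give
$$
(g(y)-l(\vp))^2\le\sum_j\chi_j(y)E_j
\le\sum_j\chi_j(C\vp)E_j+A_7\|\xi\|\sum_jE_j .
$$
Taking expectations and using the bounds on $\alpha_j$ and $\beta_j$, we obtain
\begin{align*}
\M(g(y)-l(\vp))^2&\le\max_j\sigma_j^2-\eta A_6^2\ve
+2\Lambda A_7\sum_j(\alpha_j\ve+\beta_j\ve^2)\\
&\le\max_j\sigma_j^2-\eta A_6^2\ve+A_8\ve^{3/2}.
\end{align*}
This is at most $\max_j\sigma_j^2$ for small $\ve$. In both cases, the required
smallness of $\ve$ does not depend on $\vp$ or $\xi$.
\end{proof}

\section{A criterion for the optimality of affine estimates. Examples}

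Let $\sigma_{\rm aff}$ be the infimum of $\sigma(g;\Phi)$ over affine $g$. It
depends only on the convex hull of $\Phi$, as was observed for Gaussian noise in
\cite{CL}. The next theorem determines when this causes no loss.

\begin{theorem}\label{crit}
Let $\dim X=\infty$. The equality $\sigma_{\rm aff}=\sigma$ holds for all $Y$,
$C$, $l$, and $\ve$ if and only if $\Phi-\Phi$ is convex.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{pair}. Suppose that $D=(\Phi-\Phi)/2$ is not
convex, and take $d_0\in\operatorname{conv}D\setminus D$. Since $D$ is weakly
closed, there is a bounded linear map $C_0:X\to\R^k$ with $C_0d_0\notin C_0D$.
Its kernel is nontrivial. Moving from $d_0$ along this kernel, we find a
boundary point $d_1$ of the closed convex hull of $D$ with $C_0d_1=C_0d_0$. The
hull is symmetric and contains a neighbourhood of zero. Hence there is $l\in X'$
with $l(d_1)=1=\max_D|l|$. Define
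$$
C\vp=C_0\vp-l(\vp)\,C_0d_0 .
$$
Then $Cd_1=0$. For all $u$ and $c$,
$$
\sup_\Phi|l_u-c|\ge\sup_Dl_u\ge l_u(d_1)=1,
$$
so $\sigma_{\rm aff}\ge1$ for every $\ve$.

No $d\in D$ satisfies both $Cd=0$ and $l(d)=\pm1$, because this would give
$C_0(\pm d)=C_0d_0$. By weak compactness, there is $\theta\in(0,1)$ such that
$|l|<\theta$ on $D\cap\ker C$. For the same reason, $\|Cd\|$ is bounded away
from zero on $D\cap\{|l|\ge\theta\}$. Thus $|l(d)|\le\theta+\beta\|Cd\|$ on $D$
for some $\beta>0$. As in Lemma \ref{two}, the estimate
$$
g(y)=\theta+\inf_{\psi\in\Phi}\{l(\psi)+\beta\|y-C\psi\|\}
$$
satisfies $|g(C\vp+\xi)-l(\vp)|\le\theta+\beta\|\xi\|$ for $\vp\in\Phi$.
Therefore $\sigma\le\theta+\beta\ve<1$ for small $\ve$.
\end{proof}

In both examples below, $T=\rho=1$, $n=2$, $f^{(0)}=0$, $\Omega$ is the whole
space, and
$$
X=\{\vp\in H^1:\vp_1'=0,\ \vp_2(0)=0\},\qquad C\vp=\vp_1\in L^2(0,1),\qquad
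l(\vp)=\vp_2(1).
$$
We write $x$ for the constant value of $\vp_1$.

\begin{example}\label{ex1}
Let $F=(0,-\kappa x_1^2/2)$ with $\kappa>0$, $W=I$, and $B=\vp_1(0)$. Then
$$
J(\vp)=x^2+\int_0^1(\vp_2'-\kappa x^2/2)^2dt .
$$
In the coordinates $(x,\vp_2'-\kappa x^2/2)$, the set $\Phi$ is the unit ball.
So it is connected, and $J'\ne0$ on its boundary. Also,
$\|N''(\vp)[h,h]\|=\kappa h_1^2\le\kappa\|N'(\vp)h\|^2$. Thus Theorem \ref{curv}
applies when $\kappa\le1$.

Let $\kappa>1$. The possible pairs $(x,l(\vp))$ are those with $|x|\le1$ and
$|l(\vp)-\kappa x^2/2|\le\sqrt{1-x^2}$. They include
$$
(0,-1)\quad\text{and}\quad
\Bigl(\pm\sqrt{1-\kappa^{-2}},\ \frac{\kappa+\kappa^{-1}}2\Bigr).
$$
For an affine estimate, the mean of the biases at the last two points differs
from the bias at the first by $1+(\kappa+\kappa^{-1})/2$. On the other hand, let
$\hat x$ be the point of $[-1,1]$ nearest to $\int_0^1y\,dt$. The error of the
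estimate $\kappa\hat x^2/2$ is at most $1+\kappa\|\xi\|$. Hence
$$
\sigma_{\rm aff}\ge\frac{(\kappa+1)^2}{4\kappa}>1,\qquad\sigma\le1+\kappa\ve .
$$
So, for every $\kappa>1$, affine estimates are not minimax when $\ve$ is small.
The constant in \eqref{kappa} is therefore sharp, and the ratio
$\sigma_{\rm aff}/\sigma$ can be arbitrarily large.

This problem satisfies (A) and has the single nominal solution $0$. Hence the
requirement that $l$ vanish on $\ker C$ cannot be omitted from Theorem
\ref{small}. If we instead observe both components on $(0,1)$ and take
$l(\vp)=\vp_2(1/2)$, then (B) holds. Theorem \ref{small} then applies for every
$\kappa$, although $\Phi-\Phi$ is not convex for $\kappa>1$ by Theorem
\ref{crit}.
\end{example}

\begin{example}
The factor $\sqrt2$ in Lemma \ref{two} is best possible for nonlinear BVPs. For
$\theta\in(0,1/2)$ choose $v\in C^2(\R)$ with $|v|\le1$, $|v'|\le1+\theta$, and
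$v(2i)=(-1)^i$ for all integers $i$. Let $F=(0,-v(x_1))$, $W=\theta^{-1}I$,
$B=\theta\vp_1(0)$, and $\ve=1$. On $\Phi$ we have $|l(\vp)-v(x)|\le\theta$.
Hence $|l(d)|\le\theta+(1+\theta)\min\{\|Cd\|,1\}$ on $(\Phi-\Phi)/2$, and
$$
\sigma_0\le\theta+(1+\theta)/\sqrt2 .
$$
Let $k$ be the integer part of $1/(2\theta)$. The $2k+1$ states
$(2i,(-1)^it)$, $|i|\le k$, belong to $\Phi$. Take the noise equal to the
constant functions $\pm1$ with equal probabilities. Each of the $2k$ odd
integers $y$ between $-2k$ and $2k$ contributes
$\frac12[(g(y)-1)^2+(g(y)+1)^2]\ge1$ to the sum of the mean square errors at
these states. Thus $\sigma^2\ge2k/(2k+1)$, and $\sigma/\sigma_0\to\sqrt2$ as
$\theta\to0$.
\end{example}

\end{document}
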